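# Exact discovery is hard beyond the critical density for random causal Bayesian networks with adversarially hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the highest-scoring Bayesian network is NP-hard in the worst case. Rios, Moffa and Kuipers proposed an exact algorithm for sparse networks and predicted that, on random networks, its cost passes from polynomial to exponential at density one. We show that this density is a barrier for every algorithm once a few variables may be unobserved. We consider linear Gaussian networks on Erdős–Rényi graphs with $p$ nodes and density $d$, the BIC or BGe score, and a sufficiently large polynomial sample size. For $d<1$ and a fixed in-degree limit, their algorithm is polynomial with high probability, whichever variables are hidden. For every $d>1$ and $\varepsilon>0$, unless NP = RP, no polynomial-time algorithm finds the optimum for all choices of at most $p^\varepsilon$ hidden variables on even a constant fraction of the graphs. This holds with no in-degree limit, or with any limit above a constant depending on $d$, and even if the algorithm is told the true network. With all variables observed and a fixed in-degree limit of at least two, we also prove unconditionally that their main algorithm keeps $2^{\Theta(p)}$ suborders for every $d>1$.

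## 1 Introduction

*Exact causal discovery* asks for a directed acyclic graph (DAG) with the highest score for a given dataset. Dynamic programming solves the task in exponential time (Koivisto and Sood, 2004). It is NP-hard with two parents per node (Chickering, 1996), and also when the candidate edges form a graph of degree four (Ordyniak and Szeider, 2013). Chickering et al. (2004) showed that hardness persists in the large-sample limit if the generating network has hidden variables. These reductions design their own scores or networks, so they say little about the random networks on which algorithms are usually tested.

Rios et al. (2025) combine the pruning of topological orders with a divide-and-conquer scheme that exploits small connected components. They deduce polynomial discovery for Erdős–Rényi networks of density (expected degree) $d<1$. From simulations and the emergence of the giant component, they expect a sharp transition to exponential complexity at $d=1$. This leaves two questions. Does the transition occur, and could a better algorithm move it to a higher density?

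Here we prove that the transition occurs for their main algorithm, with a fixed in-degree limit and a large polynomial sample size. Below the transition, their guarantee survives the hiding of any set of variables. Our main result (Theorem 12) is that, unless NP = RP, no algorithm extends this guarantee to any $d>1$. The graph, its coefficients and the data are all random. An adversary only hides $p^\varepsilon$ of the $p$ variables, and does so before the coefficients and data are drawn. The in-degree limit and the exponent of the sample size must exceed constants depending on $d$. Such a mixture of random and adversarial input is called *semi-random* (Blum and Spencer, 1995).

Section 2 establishes the transition for the algorithm of Rios et al. Section 3 plants hard instances in a random network without noticeably changing its distribution. Section 4 proves the hardness theorem, and Section 5 discusses its scope. Three technical estimates are proved in the Supplementary Material.

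### 1.1 Preliminaries

We follow the simulation model of Rios et al. (2025). Each node of $V=\{1,\dots,p\}$ has an independent uniform *time* in $[0,1]$. Each pair is joined independently with probability $d/p$, and edges point from the earlier node to the later one. On the resulting DAG $G$ we set
$$X_v=\sum_{u\to v}\beta_{uv}X_u+\epsilon_v ,$$
with independent coefficients uniform on $[1/4,1]$ and independent standard normal noise. The data are $N=p^C$ independent samples, where $C$ is a fixed integer. A node counts as its own ancestor. A *collider* on a path is an inner node at which both path edges point.

Some nodes may be *hidden*. The task is to find a DAG on the observed nodes that maximises $\sum_v\sigma(v,P_v)$, where each parent set $P_v$ has at most $K$ elements. The local score $\sigma$ is the Gaussian BIC, or the BGe score with fixed hyperparameters (Section S.2). We ignore an additive constant shared by all local scores.

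Let $\ell(v,P)$ be the log-likelihood of the samples of $X_v$ under its *true* conditional density given $X_P$. We write $h(v\mid P)$ and $I(u;v\mid S)$ for the true conditional entropy and mutual information. "With high probability" (whp) means with probability tending to one as $p\to\infty$. Constants may depend on $d$ and the hyperparameters. Real numbers are stored with polynomially many bits, enough for rounding to be absorbed in the error bounds below.

## 2 Exact causal discovery in random networks

### 2.1 Scores and dependencies

Put $b=2e^{2d}$. We call $G$ *tame* if every node has degree at most $b\ln p$ and at most $b\ln p$ edges among its ancestors. The next three lemmas are proved in Sections S.1–S.3. Their probability bounds are uniform over the objects held fixed.

**Lemma 1.** *The graph $G$ is tame whp.*

**Lemma 2.** *There is a constant $B$ such that, for all sufficiently large $C$, any tame $G$ and any coefficients in $[1/4,1]$, whp every node $v$ and parent set $P$ satisfy*
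$$\left|\sigma(v,P)-\ell(v,P)+\tfrac12|P|\ln N\right|\le B(|P|+1)\ln p, \tag{1}$$
$$|\ell(v,P)+Nh(v\mid P)|\le N^{2/3}. \tag{2}$$

**Lemma 3.** *For each $k$ there is a constant $c$ such that, for any tame $G$, the following holds whp over the coefficients. If $|S|\le k$ and some path from $u$ to $v$ meets $S$ in exactly its colliders, then $I(u;v\mid S)\ge p^{-c}$.*

**Corollary 4.** *For fixed $K$ and sufficiently large $C$, whp the following hold among parent sets of size at most $K$.*

1. *Adding a nonempty set $Q$ to the parents $P$ of $v$ lowers the score if $X_v$ is independent of $X_Q$ given $X_P$.*
2. *Adding a neighbour of $v$ in $G$ to its parents raises the score.*

**Proof.** In the first case $\ell$ is unchanged, and the penalty of at least $\frac C2\ln p$ exceeds the errors in (1). In the second case, (2) and Lemma 3 for a single edge show that $\ell$ rises by at least $Np^{-c}-2N^{2/3}$. This exceeds the penalty and the errors. ∎

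### 2.2 Divide-and-conquer

The algorithm of Rios et al. (2025) joins $u$ to $v$ if adding $u$ to the parents of $v$ always raises the score. Its initial parts are the connected components of this graph. It runs an order search on each part, with all outside nodes available as parents. It then merges parts that lie on cycles of the resulting parent relation, and repeats. An order search on $k$ nodes costs at most $2^k$ times a polynomial in $p$. Their argument for sparse networks carries over to hidden variables.

**Theorem 5.** *Fix $d<1$ and $K$, and let $C$ be sufficiently large. Then whp the divide-and-conquer algorithm finds an optimal DAG in polynomial time, simultaneously for every hidden set.*

**Proof.** By Corollary 4, neither an initial part nor a best parent set crosses between components of $G$. Hence no merge does so. The components have $O(\ln p)$ nodes whp (Erdős and Rényi, 1960), and there are at most $p$ rounds. ∎

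### 2.3 Order pruning

A *suborder* is a sequence $(v_1,\dots,v_k)$ in which each node takes its best parents from the earlier nodes and those outside the part. Its score is the sum of these local scores. Let $s^*(u)$ be the best local score of $u$ with no order restriction.

The main algorithm of Rios et al. (their Algorithm 1, with Prunings 2–7) extends suborders one node at a time. It discards a suborder only if one of the following holds.

- (a) Moving $v_k$ to an earlier position raises the score.
- (b) We have $v_k>v_{k-1}$, and swapping these nodes leaves the score unchanged.
- (c) Some absent node $u$ of the part can be inserted into $(v_1,\dots,v_k)$, or into $(v_1,\dots,v_{k-1})$, so that the score changes by at least $s^*(u)$.
- (d) Another suborder on the same nodes has passed (a) and (b) and is kept instead.

For $d>1$, let $\theta$ be the positive solution of $\theta=1-e^{-d\theta}$.

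**Theorem 6.** *Fix $d>1$ and $K\ge2$, let $C$ be sufficiently large, and hide no variables. Then whp the total number $\Sigma_N$ of suborders kept by this algorithm, run within divide-and-conquer, satisfies*
$$\tfrac13\theta d^2e^{-2d}-o(1)\le\frac{\log_2\Sigma_N}{p}\le\theta+o(1).$$

**Proof.** By Corollary 4, the parts are exactly the components of $G$ and are never merged. The largest has $(\theta+o(1))p$ nodes, which gives the upper bound.

Let $U$ be the set of nodes $x$ of the giant component that lie in a pattern $x\to y\leftarrow z$, where $x$ has degree one and $y$ has degree two. To count them we use the local limit of the giant (van der Hofstad, 2024, Chapter 2). The fraction of nodes that lie in the giant and have a given finite neighbourhood converges in probability. Its limit is the chance that a Poisson($d$) branching tree is infinite and has that neighbourhood.

The undirected pattern therefore occurs $(\theta d^2e^{-2d}+o(1))p$ times. Each occurrence has the required directions with probability $1/3$ and meets $O(\ln p)$ others. By Chebyshev's inequality, $|U|=(\frac13\theta d^2e^{-2d}+o(1))p$ whp.

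We show by induction that every decreasing sequence from $U$ is kept. A node of $U$ is jointly independent of all other nodes except its child. By Corollary 4, all arrangements of a subset of $U$ have the same score. So (a) never applies, and only the decreasing arrangement passes (b) at every stage. This also rules out (d).

For (c), suppose first that $u$ is not the child of a node in the sequence. Inserting it changes the score by $\sigma(u,\emptyset)$, which is less than $s^*(u)$ because $u$ has a neighbour. Otherwise $u=y$ for a pattern whose node $x$ is present. Both scores give the same value to the two directions of a lone edge, so every insertion changes the score by
$$\sigma(y,\{x\})<\sigma(y,\{x,z\})\le s^*(y).$$
Thus (c) never applies, and a suborder is kept for every nonempty subset of $U$. ∎

Since $\theta\sim2(d-1)$ as $d\downarrow1$, the logarithm of the base is of order $d-1$ just above the transition.

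## 3 Planting hard instances

We now fix $d>1$ and prepare a lower bound for all algorithms. Chickering et al. (2004) encode a feedback set problem in the directions chosen between confounded variables. We use the same principle, but our gadgets must occur in a barely supercritical graph.

Prescribing every direction along a path of length $L$ costs a factor exponential in $L$. The roughly $d^L$ paths from a node cannot pay for this when $d$ is close to one. We therefore prescribe little more than the *number* of colliders, which costs only a polynomial factor.

### 3.1 Feedback sets

Let $\Gamma$ be a graph whose smallest vertex cover has size $\tau\ge1$. As in Karp (1972), replace each edge by two opposite arcs. Collect the arcs entering each vertex through a binary in-tree, and distribute those leaving it through a binary out-tree. This gives a digraph $F_0$ with in-degrees and out-degrees at most two. Subdivide every arc with $g=\lceil\ln^2p\rceil$ new vertices to obtain a digraph $F$ with $|F|$ vertices.

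A *feedback set* is a set of vertices meeting every directed cycle. Every vertex cover of $\Gamma$ is a feedback set of $F$. Conversely, assign each vertex of $F$ to the vertex of $\Gamma$ on whose trees or outgoing connections it lies. Each edge of $\Gamma$ gives a cycle assigned entirely to its two endpoints. A feedback set therefore maps to a vertex cover, and the smallest feedback set has size $\tau$.

### 3.2 Chains of colliders

A *peak* of a sequence is an inner entry larger than both its neighbours. Given $m\ge2$, call $(t_1,\dots,t_L)$ *good* if it has exactly $m-1$ peaks and
$$t_1<\tfrac13,\qquad t_{L-1}<\tfrac13,\qquad t_L>\tfrac23 .$$

**Lemma 7.** *For each $m\ge2$ there is an $L\ge m$ such that $L$ independent uniform times are good with probability at least $1/(54(9m+1))$.*

**Proof.** Take independent uniform variables $t_1,x$ on $(0,\frac13)$, $x'$ on $(\frac23,1)$, and $t_2,t_3,\dots$ on $(0,1)$. Let $Z_i$ count the peaks of $(t_1,\dots,t_i,x,x')$. The entry $x$ is never a peak, and adjacent entries cannot both be peaks. Hence $Z_1=0$ and $Z_{i+1}\le Z_i+1$.

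Splitting $t_2,\dots,t_{9m+1}$ into triples shows that $Z_{9m+1}$ dominates a Binomial$(3m,\frac13)$ variable, whose median is $m$. So with probability at least $\frac12$, some $i\le9m+1$ has $Z_i=m-1$. One fixed $i$ then has this property with probability at least $1/(18m+2)$. Take $L=i+2$. The three interval conditions contribute a further factor $1/27$. ∎

For an integer $j\ge3$, put
$$n=2^j-1,\qquad m=2^{j-1}-2,\qquad q=3^{-3}\big(54(9m+1)\big)^{-2},$$
and take $L$ from Lemma 7. Since $L\ge m$, we can fix $j$, depending only on $d$, so large that
$$\frac{18\ln L+16-3\ln q}{L}\le\frac{\ln d}{2}. \tag{3}$$

We build an undirected graph $H$, with $|H|$ nodes, as follows.

1. Each vertex $y$ of $F$ becomes a *hub* with two *arms*. An arm is a path of $L$ new nodes leading away from the hub, and its last node is its *tip*.
2. For each arc $x\to y$, join the hub $x$ to a tip of $y$. Different arcs use different tips.
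3. Join each unused tip to a new *dummy* node.

The hub $y$, its arms and their dummies form the *block* of $y$. Let $\mathcal E$ be the event that every arm has good times and every hub and dummy has its time in $(\frac13,\frac23)$. This is an intersection of independent events, one per block, each of probability at least $q$.

Consider the path that runs through both arms of $y$, between the outer neighbours of its two tips. On $\mathcal E$, its colliders are the hub, the two tips and the $2(m-1)$ peaks. The *chain* of $y$ is the sequence consisting of the two ends of this path and these colliders. It has $n$ nodes, with $y$ in the middle, and each in-neighbour of $y$ in $F$ is one of its ends.

Let $O$ be the union of the chains. Each node of $O$ is a dummy or an inner node of exactly one chain, and it lies in at most three chains. Two chains share at most one node, because $F$ has no short undirected cycles.

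### 3.3 The planted network

To *plant* $H$, choose a uniformly random injection $\varphi$ of its nodes into $V$. Draw their times conditionally on $\mathcal E$, and draw all other times uniformly. Then add the edges of $\varphi(H)$ to an independent Erdős–Rényi graph $G_0$ of density $d$, and direct all edges by time. The blocks can be sampled separately by rejection, so this takes polynomial time.

Massoulié et al. (2019) used a second moment to show that a planted path with $o(\sqrt p)$ nodes is undetectable when $d>1$. We extend that argument to allow branching, cycles and conditions on the times.

**Lemma 8.** *If $|H|=o(\sqrt p)$, the total variation distance between the planted and the original random DAG tends to zero.*

**Proof.** If $H$ has $e(H)$ edges, the likelihood ratio of the edges and times is
$$Z=\mathbb E_\varphi\left[(p/d)^{e(H)}\,\mathbf 1\{\varphi(H)\subseteq G\}\,\frac{\mathbf 1\{\mathcal E\text{ holds under }\varphi\}}{\Pr(\mathcal E)}\right].$$
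The distance is at most $\sqrt{\mathbb EZ^2-1}$, with expectation under the original model.

Two independent injections $\varphi,\psi$ have an *overlap* $\omega=\psi^{-1}\varphi$, which is a partial injection of $H$ into itself. Let $J$ be the graph on the domain of $\omega$ formed by the edges of $H$ that $\omega$ maps to edges of $H$. Suppose $J$ has $k$ nodes and $e$ edges and meets $s$ blocks.

The overlap $\omega$ has probability at most $(p-|H|)^{-k}$. The shared edges contribute a factor $(p/d)^e$ to the second moment. The times contribute at most $q^{-s}$, since the other blocks under $\varphi$ avoid the image of $\psi$. Therefore
$$\mathbb EZ^2\le\sum_\omega w(\omega),\qquad w(\omega)=(p-|H|)^{-k}(p/d)^eq^{-s}.$$
An overlap is determined by its restrictions to the components of $J$, and its weight is at most the product of theirs. Hence $\mathbb EZ^2\le\exp(W)$, where $W$ is the total weight of the nonempty overlaps with $J$ connected.

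*Weights.* Let $J$ be connected and put $\lambda=1+k/L$. Any two hubs are separated by a whole arm, so a connected subgraph with $k$ nodes contains at most $\lambda$ hubs. Each hub touches at most three blocks, so $s\le3\lambda$.

Apart from pendant paths, $H$ is a subdivision of $F_0$ with at least $g$ nodes inside each edge. At most $k/g$ of these subdivided edges lie wholly in $J$, and only they can belong to its cycles. Thus $e-k+1\le k/g$. Since $p^{k/g}\le\exp(k/\ln p)$, we obtain, uniformly in $k$,
$$w(\omega)\le\frac dp\,q^{-3\lambda}\exp\{k(-\ln d+o(1))\}.$$

*Counting.* Walk around a spanning tree of $J$ in $2k-2$ steps. This walk and its image under $\omega$ determine $\omega$, and both go around a $k$-node subtree of $H$.

Each step continues straight through a node of degree two, except possibly the first step, the steps leaving hubs and the steps leaving leaves of the subtree. Hubs have degree at most four, so there are at most $2+2\lambda$ leaves. The number of exceptional steps is thus at most $1+4\lambda+(2+2\lambda)\le9\lambda$. Each of the two walks can therefore be chosen in at most
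$$|H|\sum_{i\le9\lambda}\binom{2k}{i}4^i\le|H|\,L^{9\lambda}(1+4/L)^{2k}$$
ways. Combining the bounds gives
$$W\le\frac{dL^{18}|H|^2}{q^3p}\sum_{k\ge1}\exp\left\{k\left(\frac{18\ln L+16-3\ln q}{L}-\ln d+o(1)\right)\right\}.$$
The series is bounded by (3), so $W\to0$. ∎

### 3.4 Hiding variables

From now on we identify $H$ with its planted copy. The planting is *isolated* if no two nodes of $H$ share an ancestor in $G_0$. Let $T$ be the set of nodes that share an ancestor in $G_0$ with some node of $H$. We hide $T\setminus O$.

**Lemma 9.** *We have $\mathbb E|T|=O(|H|)$, and the planting is isolated with probability $1-O(|H|^2/p)$. If it is isolated, the variables of $H$ follow a linear Gaussian model on $H$ with independent noise, and they are independent of the variables outside $T$.*

**Proof.** Two nodes share an ancestor exactly when a path without colliders joins them. Subpaths inherit this property, so it suffices to count such paths whose inner nodes are outside $H$. The times of $i$ inner nodes must first decrease and then increase, which has probability at most $2^i/i!$. The expected number of these paths between two given nodes is at most
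$$\sum_{i\ge0}p^i(d/p)^{i+1}\frac{2^i}{i!}=\frac{de^{2d}}p .$$
Summing over pairs proves the first two claims.

Under isolation, the noise of $u\in H$ together with the terms from its parents in $G_0$ depends only on the noise of its ancestors in $G_0$. These ancestor sets are disjoint for different $u$. A node outside $T$ has the same ancestors in $G$ as in $G_0$, and none lies in any of these sets. ∎

### 3.5 Search trees

A *search tree* on a chain is formed by choosing a root and then recursively choosing search trees on the nodes to its left and right. Its *cost* is the sum of the depths, which is the number of pairs with one node below the other.

As $n=2^j-1$, the perfect binary tree is the unique tree of least cost. Call this cost $e_0$. Its root is the hub and both ends are leaves. For an inner node $v$, let $P_v^*$ be the set of nodes below $v$ in the perfect tree of its chain. For a dummy, let $P^*_v=\emptyset$.

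There is also a *shifted tree*, in which the hub and both ends are leaves. Its root is the left neighbour of the hub. Its left subtree is a perfect tree with the rightmost leaf removed. Its right subtree is the perfect tree on the nodes beyond the hub, with the hub attached below the leftmost leaf. One leaf at depth $j-1$ has been replaced by one at depth $j$, so the cost is $e_0+1$.

**Lemma 10.** *If the planting is isolated, the density of $X_O$ factorises according to a DAG $D_0$ with $e_0|F|+\tau$ edges and in-degrees below $n$. Its parent sets $P_v^0$ differ from $P_v^*$ for at most $n\tau$ nodes.*

**Proof.** Use the shifted tree on the chains of a smallest feedback set, and the perfect tree on the others. Give each inner node the nodes below it as parents, and give dummies no parents. The counts follow from the tree costs.

Edges within a chain go up its tree, and only the hub among its inner nodes has children in other chains. A directed cycle would therefore pass through the hubs of a closed directed walk in $F$. One of these hubs is in the feedback set and has no parents, so $D_0$ is acyclic.

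Tips have no children in $H$, so the ancestors of a hub lie in its own block. Non-consecutive nodes of a chain consequently have no common ancestor in $H$, and are independent by Lemma 9. Removing a node from an interval of the chain thus leaves two independent Gaussian vectors. By recursion, the density of the chain is the product of the densities of each node given those below it. The two ends are independent leaves, so the product over the inner nodes is their density given the ends.

Finally, subtract from each tip the term contributed by the adjacent end. This change of variables on $O$ has unit Jacobian. Afterwards, the inner nodes of a chain depend only on the noise of its hub and arms. They are therefore independent of its ends, and the transformed chains and the dummies are mutually independent. Hence the density of $X_O$ is the product of the conditional densities above and the densities of the dummies. ∎

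## 4 Hardness of causal discovery

Any order of the nodes induces a search tree on each chain, by always taking the latest node as the root. This is the Cartesian tree of Vuillemin (1980). Let $Y$ be the set of vertices of $F$ whose tree is not perfect.

If $y\notin Y$, the hub $y$ comes after its in-neighbours in $F$. So $Y$ is a feedback set for every order. We show that an optimal DAG makes it nearly as small as possible.

**Proposition 11.** *Let $K\ge n-1$, or impose no in-degree limit, and let $C$ exceed a sufficiently large constant independent of $K$. Fix a tame graph with an isolated planting, and hide $T\setminus O$. Then whp over the coefficients and data, every topological order of every optimal DAG has $|Y|\le1.1\,\tau$.*

**Proof.** Let $P_v$ be the parent sets of an optimal DAG, and fix one of its topological orders. Replacing $P_v$ by $P_v^0$ for all $v\in O$ gives an admissible DAG, since no edge then enters $O$. Hence
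$$\sum_{v\in O}\sigma(v,P_v)\ge\sum_{v\in O}\sigma(v,P_v^0). \tag{4}$$
By Lemma 9, replacing $P_v$ by $P_v\cap O$ changes neither $\ell(v,P_v)$ nor $h(v\mid P_v)$ for $v\in O$.

*Little dependence is left out.* Let $O_v$ be the nodes of $O$ before $v$. Lemma 10 and the chain rule for entropy give
$$\Delta:=\sum_{v\in O}\big[h(v\mid P_v)-h(v\mid P^0_v)\big]=\sum_{v\in O}I(v;O_v\setminus P_v\mid P_v\cap O).$$
By (1), (2) and (4),
$$N\Delta\le2pN^{2/3}+2Bp^2\ln p+p^2\ln N.$$
For large $C$ this gives $\Delta<p^{-c}$, where $c$ is the constant of Lemma 3 for $k=4n$.

*The trees force edges.* Let $Q_v$ be the set of nodes below $v$ in any of the induced trees, so that $|Q_v|<3n$. We claim that $Q_v\subseteq P_v$ whenever $|P_v|\le3n$.

Suppose instead that $u\in Q_v\setminus P_v$. Let $S$ consist of $P_v\cap O$ and the chain nodes strictly between $u$ and $v$. Then $|S|\le4n$. The nodes of a subtree form an interval of the chain, so $S\cup\{u\}\subseteq O_v$. The path from $u$ to $v$ along the arms meets $S$ in exactly its colliders, because its other inner nodes are hidden. The chain rule and Lemma 3 give $\Delta\ge I(u;v\mid S)\ge p^{-c}$, a contradiction.

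It follows that $|P_v|\ge|Q_v|$ for every $v\in O$, with equality only if $P_v=Q_v$. Two chains share at most one node, so $\sum_v|Q_v|$ is the total cost of the trees. Therefore
$$r:=\sum_{v\in O}|P_v|-e_0|F|\ \ge\ |Y|+\#\{v\in O:P_v\ne Q_v\}. \tag{5}$$
In particular $r\ge\tau$. A node outside the chains of $Y$ has $Q_v=P_v^*$, so at most $nr$ nodes have $P_v\ne P_v^*$.

*Sampling noise cannot pay for many edges.* Define the *size* of an assignment of parents to the nodes of $O$ as the sum of $|P_v|+1$ over the nodes with $P_v\ne P_v^*$. We have $\sum_v|P_v^*|=e_0|F|$ and $|P_v^*|+1\le n$. Our assignment thus has size at most $r+n^2r\le2n^2r$, and so does its restriction to parents in $O$.

For any fixed DAG $D$ on $O$, let $\ell(D)$ be the sum of its local terms $\ell$. By Lemma 10, $\exp\{\ell(D)-\ell(D_0)\}$ is a likelihood ratio against the true density, so its mean is one. At most $(2p)^\kappa$ DAGs have size $\kappa$, since each is described by a list of $\kappa$ nodes marked as child or parent. By Markov's inequality and a union bound, whp every DAG $D$ of every size $\kappa$ satisfies
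$$\ell(D)-\ell(D_0)\le2(\kappa+1)\ln p.$$
For our DAG restricted to $O$, the right side is at most $5n^2r\ln p$.

Now compare the error terms of (1) with those of the assignment $P^*$. They cancel wherever the parent sets agree. The remaining terms total at most $3Bn^2r\ln p$ for the sets $P_v$, and at most $2Bn^2\tau\ln p$ for the sets $P_v^0$. Substituting into (4) gives
$$(r-\tau)\,\frac C2\ln p\le5(B+1)n^2r\ln p .$$
For $C\ge110(B+1)n^2$ we obtain $r-\tau\le r/11$. With (5), this gives $|Y|\le r\le1.1\,\tau$. ∎

Fix $\varepsilon,\delta>0$. We say that an algorithm *solves* a DAG $G$ if, for every hidden set of at most $p^\varepsilon$ nodes, it returns an optimal DAG with probability at least $\delta$. This probability is over the coefficients, the data and the algorithm's own randomness. Besides the observed data, the algorithm may be given $G$, the coefficients and the hidden set.

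**Theorem 12.** *For every $d>1$ there are constants $K_0$ and $C_0$ with the following property. Fix $K\ge K_0$ or impose no in-degree limit, and fix $C\ge C_0$ and $\varepsilon,\delta>0$. If a randomised polynomial-time algorithm solves the random DAG of density $d$ with probability at least $\delta$ for all large $p$, then* NP = RP.

**Proof.** Take $K_0=n-1$, and take $C_0$ from Proposition 11. We may assume $\varepsilon\le\frac12$. Håstad (2001) proved a hardness gap for vertex cover for every factor below $7/6$. In particular, given $\Gamma$ and $k$, it is NP-hard to distinguish $\tau\le k$ from $\tau>1.1k$.

The graph $H$ is larger than $\Gamma$, counting vertices and edges, by a factor $O(\ln^2p)$. We can therefore choose $p$ polynomial in the size of $\Gamma$ so that $|H|\le p^{\varepsilon/2}$. Plant $H$, hide $T\setminus O$, draw the coefficients and data, and run the algorithm. If it returns a DAG, compute $Y$ from a topological order and accept if $|Y|\le1.1k$. All of this takes polynomial time.

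Since $Y$ is always a feedback set, we never accept when $\tau>1.1k$. Suppose that $\tau\le k$. By Lemmas 1 and 8, with probability at least $\delta-o(1)$ the planted DAG is tame and the algorithm solves it. By Lemma 9 and Markov's inequality, whp the planting is isolated and $|T|\le p^\varepsilon$.

Given such a graph and planting, the hidden set is fixed, and the coefficients and data have their usual distribution. The algorithm then returns an optimum with probability at least $\delta$. By Proposition 11, we accept with overall probability at least $\delta^2-o(1)$. Repetition gives an RP algorithm for an NP-hard problem. ∎

## 5 Discussion

Theorems 5 and 6 confirm the transition expected by Rios et al. (2025) for their main algorithm, at large polynomial sample sizes and with a fixed in-degree limit of at least two. Theorem 12 shows that, unless NP = RP, the guarantee of Theorem 5 cannot be extended to any density above one. It applies equally to new pruning rules, path searches and integer programming. It also holds with a constant in-degree limit, where all local scores can be tabulated in polynomial time, so the difficulty lies in the network search.

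The closest earlier hardness result is that of Chickering et al. (2004), who design a discrete network, its parameters and its hidden variables. Here only the hidden set is designed, and it is a vanishing fraction of the nodes. The role of collider paths in forcing edges is familiar from ancestral graphs (Richardson and Spirtes, 2002). We use it to turn a path with a prescribed number of colliders into an ordering constraint that costs exactly one edge to break.

The results have limits. Our constants $K_0$ and $C_0$ grow as $d\downarrow1$, so the threshold for one fixed in-degree limit or sample size exponent may be higher. We do not treat $d=1$ or a fixed sample size. Theorem 6 does not cover the supplementary path-search rules of Rios et al. or their preselected parent sets. Finally, Theorem 12 needs an adversarial hidden set and makes no claim about fully observed networks. It would be interesting to know what happens when the hidden variables are themselves chosen at random.

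## S Supplementary Material

### S.1 Tame graphs

**Proof of Lemma 1.** Fix the times and a node $v$, and examine the earlier nodes in decreasing order of time. Let $A$ be one plus the number of edges found so far that point into ancestors of $v$. At most $A$ ancestors are known, so each step increases $A$ by a variable dominated by Binomial$(A,d/p)$. For $0\le s\le1$, the next value $A'$ satisfies
$$\mathbb E[e^{sA'}\mid\text{past}]\le e^{s(1+2d/p)A}.$$
Iterating from $s=e^{-2d}$ shows that the final value has $\mathbb Ee^{sA}\le e$. Thus $\Pr(A>b\ln p)\le e/p^2$.

Also $\mathbb Ee^{\deg v}\le e^{2d}$, so the degree exceeds $2\ln p$ with probability $O(p^{-2})$. A union bound over $v$ completes the proof. ∎

In a tame graph at most $2^{b\ln p}$ directed paths end at any node. The diagonal entries of the precision matrix are at most $1+b\ln p$. Hence, for every $P$ not containing $v$,
$$\frac1{1+b\ln p}\le\operatorname{Var}(X_v\mid X_P)\le p^{2b}. \tag{6}$$

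### S.2 Score estimates

**Proof of Lemma 2.** Let $k=|P|$, and regress $X_v$ on $X_P$ with an intercept. Measured in units of the true conditional variance, the residual sum of squares is $A\sim\chi^2_{N-k-1}$. The sum of squared true residuals is $A+A'$, with $A'\sim\chi^2_{k+1}$.

Laurent and Massart (2000) give $\Pr(|\chi^2_\nu-\nu|>2\sqrt{\nu x}+2x)\le2e^{-x}$. Take $x=3(k+1)\ln p$ and $C\ge4$. There are at most $p^{k+1}$ pairs $(v,P)$ for each $k$, so whp all pairs satisfy
$$A'=O((k+1)\ln p),\qquad|A-N|=O\big(\sqrt{N(k+1)\ln p}\big).$$
Since $\ell(v,P)+Nh(v\mid P)=(N-A-A')/2$, this proves (2). The maximised log-likelihood exceeds $\ell(v,P)$ by
$$\frac{A'}2+\frac N2\left(\frac AN-1-\ln\frac AN\right)=O((k+1)\ln p).$$
The BIC subtracts $\frac k2\ln N$ from that maximum, so it satisfies (1).

For the BGe score, we fix the prior mean at zero, its weight $\alpha_\mu>0$ and the prior scale matrix $tI$. We also fix the excess $a>0$ of the Wishart degrees of freedom over the number of observed variables. With sample mean $\bar x$ and sample covariance $\hat\Sigma$, put
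$$R=N\hat\Sigma+E,\qquad E=tI+\frac{N\alpha_\mu}{N+\alpha_\mu}\bar x\bar x^{\top}.$$
Up to a common constant, the local score is (Kuipers et al., 2014)
$$\ln\frac{\Gamma\big(\frac{N+a+k+1}2\big)}{\Gamma\big(\frac{a+k+1}2\big)}+k\ln t-\frac12\ln\det R_P-\frac{N+a+k+1}2\ln\frac{\det R_{P\cup\{v\}}}{\det R_P},$$
where $\Gamma$ here denotes the gamma function.

For $C>2b+1$, (6) gives $\|E\|=O(1)$ whp. By the bound on $A$, every sample conditional variance is within a factor two of the true one. So for every set $S$,
$$0\le\ln\det R_S-\ln\det(N\hat\Sigma_S)\le\frac{\|E\|\operatorname{tr}(\hat\Sigma_S^{-1})}N=O\left(\frac{|S|\ln p}N\right).$$
We can now evaluate the score up to common constants and errors $O((k+1)\ln p)$. The gamma ratio contributes $\frac k2\ln N$. The term $-\frac12\ln\det R_P$ contributes $-\frac k2\ln N$. The last term contributes the maximised log-likelihood minus $\frac k2\ln N$. The sum is the BIC, and none of the error constants depends on $C$. This proves (1). ∎

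### S.3 Dependence along paths

We use the polynomial description of partial correlations from Uhler et al. (2013), together with a standard induction on leading coefficients.

**Proof of Lemma 3.** Restrict the model to the ancestors of $S\cup\{u,v\}$. This subgraph contains the given path and has at most $(k+2)b\ln p$ edges. Its precision matrix $\Sigma^{-1}=(I-\beta)(I-\beta)^\top$ has determinant one.

Let $f$ be the minor of $\Sigma$ with rows $\{u\}\cup S$ and columns $\{v\}\cup S$. By Jacobi's identity, it equals a minor of $\Sigma^{-1}$ up to sign. By Cauchy–Binet, $f$ is an integer polynomial of degree at most two in each edge coefficient.

This polynomial is not zero. To see this, set the coefficients on the path to one and all others to zero. Given $S$, the remaining path nodes have a tridiagonal precision matrix whose entries next to the diagonal are nonzero. The corner entry of its inverse is then nonzero, and this entry is the conditional covariance of $u$ and $v$.

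If $x$ is uniform on $[1/4,1]$, then $\mathbb E|x-z|^{-1/2}\le4$ for every complex $z$. Factorising and applying Cauchy–Schwarz, any polynomial $\pi$ of degree at most two with leading coefficient $\pi_0$ satisfies
$$\mathbb E|\pi(x)|^{-1/4}\le4|\pi_0|^{-1/4}.$$
Apply this to one variable of $f$ at a time. The last leading coefficient is a nonzero integer, so
$$\mathbb E|f|^{-1/4}\le4^{(k+2)b\ln p}\le p^{2b(k+2)}.$$
There are at most $p^{k+2}$ triples $(u,v,S)$. Markov's inequality and a union bound therefore give a constant $c'$ such that whp $|f|\ge p^{-c'}$ for every triple in the statement.

The squared partial correlation $\rho^2$ is $f^2$ divided by the principal minors on $\{u\}\cup S$ and $\{v\}\cup S$. By (6) and Hadamard's inequality, each of these is at most $p^{2b(k+1)}$. Finally, $I(u;v\mid S)=-\frac12\ln(1-\rho^2)\ge\rho^2/2$, which proves the lemma. ∎
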